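\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\Hg}{\mathcal H}
\newcommand{\En}{\mathrm{En}}
\newcommand{\Enp}{\mathrm{En}^+}
\newcommand{\PsiGKK}{\Psi_{\mathsf{GKK}}}
\newcommand{\PsiDPPI}{\Psi_{\mathsf{DPPI}}}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill$\qed$\doendproof}

\begin{document}
\title{Randomized fast value iteration: Exponential lower bounds for positive path iteration from random potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower bounds for randomized fast value iteration}
\institute{}
\maketitle

\begin{abstract}
Cadilhac, Casares and Ohlmann asked whether their positive path iteration algorithm (PPI) for energy games becomes subexponential when started from a random potential.
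We build games with $O(k)$ vertices and $O(k)$-bit weights on which PPI needs $2^k$ iterations with probability at least $0.99$, for every i.i.d.\ distribution of the initial potential.
The same holds for independent noise around an arbitrary centre, even the exact solution, if the noise is spread over a range somewhat larger than the weights.
The bounds extend to the dynamic variant DPPI.
For fixed $\delta>0$, they also extend to every potential assigner that dominates PPI and whose output stays sound when negative weights are multiplied by $1+\delta$; for arbitrary centres, the assigner must in addition vanish wherever Min can force the next edge to be negative.
Finally, we show that a sound monotone assigner dominating the GKK assigner must return the exact energy values on simple games where these are finite. In particular, the GKK assigner is not monotone.
\end{abstract}

\section{Introduction}

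\paragraph{Energy games and fast value iteration.}
In an energy game, Min and Max build an infinite path in a weighted graph, and Min pays Max the supremum of its partial sums.
She can keep this payment finite exactly when the mean-payoff value is non-positive~\cite{BCDGR11}.
A potential on the vertices changes the weights without changing the sum of any cycle, and Gurvich, Karzanov and Khachiyan~\cite{GKK88} based their algorithm (GKK) on this operation.

Cadilhac, Casares and Ohlmann~\cite{CCO25} turned it into a framework, \emph{fast value iteration}, in which an algorithm is specified by a \emph{potential assigner}: a rule giving the next potential to apply.
Their main instance is positive path iteration (PPI), which extracts the mechanism common to the practical solvers of Schewe~\cite{Schewe08} and of Benerecetti, Dell'Erba and Mogavero~\cite{BDM24}.
They suggest two ways of doing better.
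The first is to use larger potentials, as their dynamic variant DPPI does.
The second is to apply a random potential before the first iteration.
They ask whether this makes PPI, or some other assigner, subexponential.

\paragraph{Lower bounds and randomization.}
The question is a natural one, because a hard instance usually needs a carefully prepared initial state, which a random potential erases.
Friedmann's games~\cite{Friedmann11} illustrate how sensitive such instances are: they are exponential for Schewe's algorithm, yet PPI takes only linearly many iterations on them in the experiments of~\cite{CCO25}.
Scaling up the weights of a hard instance does not answer the question, since the algorithm can scale up its noise too.

The closest earlier work concerns GKK.
As reported in~\cite{CCO25}, Beffara and Vorobyov~\cite{BV01} tested random initial potentials for that algorithm, and Lebedev~\cite{Lebedev16} later proved lower bounds.
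GKK takes smaller steps than PPI and lies outside the class studied here.
Random noise on the \emph{weights} is a different model, in which Loff and Skomra~\cite{LS26} obtain polynomial bounds for some value iteration algorithms.
Finally, recent preprints solve mean-payoff games in polynomial time, with very large exponents; see Comin~\cite{Comin26}, who refines an algorithm of OpenAI.
A lower bound for a class of assigners should therefore restrict the potentials they return, rather than their running time.

\subsubsection*{Contributions.} We give limits to both proposals, even when they are combined.

\paragraph{(1) Random initial potentials.}
We construct games on which PPI and DPPI take $2^{\Omega(n)}$ iterations with probability at least $0.99$, where $n$ is the number of vertices (Theorem~\ref{thm:main}).
One game works for all i.i.d.\ initial potentials, so the distribution may be tuned to the game.
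It also works for all sufficiently spread independent potentials, wherever they are centred.
In particular, noise can turn a game that is already solved into an exponentially hard one.
Distributions with arbitrary correlations are defeated as well, with probability $1-2^{-\Omega(n)}$, provided they are fixed before the weights (Corollary~\ref{cor:oblivious}).

The games contain several copies of a binary clock.
Its gates follow Friedmann's idea~\cite{Friedmann11} of a profitable cycle that Max is repeatedly distracted from closing.
The additional ingredient is a mechanism by which the algorithm itself removes the noise: the vertex of largest initial potential lifts another copy into an exactly known state, and that copy starts to count only afterwards.

\paragraph{(2) Larger potentials.}
The i.i.d.\ bound holds for every assigner that dominates PPI and whose output stays sound when negative weights are multiplied by $1+\delta$.
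Here $\delta>0$ is chosen before the game and may be exponentially small.
So it is not enough to solve, at each iteration, a copy of the current game with a tiny relative error on the negative weights.
The bounds for the other distributions hold for those members of the class that vanish wherever Min can force the next edge to be negative.

\paragraph{(3) Comparing assigners.}
We describe an assigner \emph{smaller} than PPI, defined using the energy values, that solves our games in at most $n$ iterations from every start.
In~\cite{CCO25}, monotonicity is the property used to exclude such reversals, and it is asked whether the GKK assigner has it.
We show that on simple games with finite energy values, the only sound monotone assigner above GKK is the exact energy (Theorem~\ref{thm:monotone}).

\section{Preliminaries}\label{sec:prelim}

We follow the notation of~\cite{CCO25}.
A \emph{game} $\G$ is a finite directed graph $(V,E)$ without sinks, with weights $w\colon E\to\Z$, in which each vertex belongs to Min or to Max. We write $n=|V|$.
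The game is \emph{simple} if no simple cycle has sum zero.
For a sequence of weights, $\En(w_0w_1\dots)=\sup_{j\geq0}\sum_{i<j}w_i$, and $\Enp(w_0w_1\dots)$ is the sum of the weights preceding the first negative one.
Both valuations are positionally determined, and $\En_\G$ and $\Enp_\G$ denote their values.
The set $N_\G$ consists of the Min vertices with a negative outgoing edge and the Max vertices with only negative outgoing edges.

We use the usual optimality equations.
If $\En_\G$ is finite, then $\En_\G(u)$ is the positive part of the minimum (for Min) or maximum (for Max) of $w(uv)+\En_\G(v)$ over the edges $uv$.
Moreover,
\begin{equation}\label{eq:bellman}
\begin{aligned}
\Enp_\G(u)&\geq \textstyle\max_{uv} w(uv) &&\text{for a Max vertex $u$,}\\
\Enp_\G(u)&=\textstyle\min_{uv}\,\bigl(w(uv)+\Enp_\G(v)\bigr) &&\text{for a Min vertex $u\notin N_\G$.}
\end{aligned}
\end{equation}

\paragraph{Potentials and runs.}
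For a \emph{potential} $x\colon V\to\Z$, the game $\G_x$ has weights $w_x(uv)=w(uv)+x(v)-x(u)$.
Negative potentials are harmless, since adding a constant to $x$ does not change $\G_x$.
An \emph{assigner} $\Psi$ maps each game to a function $V\to\mathbb N\cup\{\infty\}$.
It is \emph{sound} if $\Psi(\G)\leq\En_\G$, \emph{complete} if $\Psi(\G)=0$ implies $\En_\G=0$, and \emph{$N$-null} if $\Psi(\G)$ vanishes on $N_\G$.
PPI uses the assigner $\G\mapsto\Enp_\G$.

The \emph{run} of $\Psi$ on $\G$ from $x_0$ is the sequence
\[x_{t+1}=x_t+\Psi(\G_{x_t}),\]
and its \emph{length} is the least $t$ with $x_{t+1}=x_t$.
We only run sound assigners on simple games with finite energy values.
On these, the step of~\cite{CCO25} that removes vertices of infinite energy never applies, so the run is exactly fast value iteration on the input $\G_{x_0}$.

\paragraph{Certificates.}
Our bounds on potentials come from the following standard observation.

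\begin{lemma}\label{lem:cert}
Let $\phi\geq0$ be a potential on $\G$.
\begin{enumerate}
\item[(a)] If $w_\phi\leq0$ on every edge leaving a Max vertex and on some edge leaving each Min vertex, then $\En_\G\leq\phi$. This also holds for real weights.
\item[(b)] Let $\G$ be simple. Suppose that at each vertex $u$ with $\phi(u)>0$, both $w\geq0$ and $w_\phi\geq0$ hold on some outgoing edge if $u$ belongs to Max, and on all outgoing edges if $u$ belongs to Min. Then $\Enp_\G\geq\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If Min follows the given edges, a path from $u$ to $v$ has sum at most $\phi(u)-\phi(v)\leq\phi(u)$.
(b) If Max follows the given edges from $u$, all weights are non-negative until a vertex with $\phi=0$ is reached, and by then their sum is at least $\phi(u)$.
If no such vertex is reached, the sum is infinite because $\G$ is simple.
\end{proof}

\section{A lower bound for greedy and cautious assigners}\label{sec:main}

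\subsection{Greedy and cautious assigners}

For $\delta>0$, let $\G^\delta$ be obtained from $\G$ by multiplying by $1+\delta$ the weight of every negative edge that has a Min vertex as one of its endpoints.
We strengthen completeness and soundness as follows. An assigner $\Psi$ is
\begin{enumerate}
\item[(1)] \emph{greedy} if $\Psi(\G)\geq\Enp_\G$ for all simple games $\G$;
\item[(2)] \emph{$\delta$-cautious} if $\Psi(\G)\leq\En_{\G^\delta}$ for all simple games $\G$.
\end{enumerate}
Multiplying \emph{all} negative weights by $1+\delta$, as in the introduction, can only lower the energy further. Sparing the edges between Max vertices therefore enlarges the class.

\begin{lemma}\label{lem:dppi}
The assigners of PPI and DPPI are greedy, $N$-null, and $\delta$-cautious for every $\delta>0$.
\end{lemma}

For PPI, caution follows from $\Enp_\G=\Enp_{\G^\delta}\leq\En_{\G^\delta}$, and the rest is immediate.
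DPPI is treated in Appendix~\ref{app:dppi}.
The largest member of the class is $\G\mapsto\lfloor\En_{\G^\delta}\rfloor$, which solves an entire energy game at each iteration.

\subsection{The lower bound}

Fix integers $k\geq2$ and $r\geq1$ and a real $\delta>0$, and set
\[R=\max(34kr,\lceil1/\delta\rceil),\qquad K=2^{k+4}R.\]
A random potential is \emph{exchangeable} if its distribution is invariant under permutations of the vertices. This includes all i.i.d.\ potentials.

\begin{theorem}\label{thm:main}
There is a simple game $\G$ with fewer than $34kr$ vertices, weights in $[-4K,4K]$ and finite energy values, with the following property.
Let $\Psi$ be greedy and $\delta$-cautious, and let $L$ be the length of its run on $\G$ from a random potential $\eta$.
\begin{enumerate}
\item[(i)] If $\eta$ is exchangeable, then $\Pr[L<2^k]\leq(5/6)^r$.
\item[(ii)] Suppose that $\Psi$ is also $N$-null, that the coordinates of $\eta$ are independent, and that each lies in any given closed interval of length $4K$ with probability at most $\varepsilon$. Then $\Pr[L<2^k]\leq(18k\varepsilon)^r$.
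\end{enumerate}
\end{theorem}

Taking $r=26$ in (i) gives $2^{\Omega(n)}$ iterations with probability at least $0.99$.
The weights then have $O(k)$ bits as long as $\delta\geq2^{-O(k)}$.

\begin{remark}
The proof uses only the conditions on the potential applied at each step.
The assigner may therefore change along the run, use randomness, or remember the past.
Merging $j$ such steps into one iteration divides the bound by at most $j$.
\end{remark}

\begin{example}[Noise around the solution]
Take PPI with $\delta=r=1$.
The run from $\En_\G$ has length $0$.
Now add to $\En_\G$ independent noise, uniform in $\{0,\dots,\sigma-1\}$ with $\sigma=180kK$.
By (ii), with probability at least $1/2$ the run has length at least $2^k=\Omega(\sigma/\log^2\sigma)$.
This is close to the worst possible. By Lemma~\ref{lem:cert}(a) the run stays below $\En_\G+\sigma$, so its length is at most $n\sigma=O(\sigma\log\sigma)$.
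\end{example}

\begin{corollary}\label{cor:oblivious}
Let $r=1$, let $\Psi$ be greedy, $\delta$-cautious and $N$-null, and let $\mu$ be any distribution on the potentials of $\G$.
There is a potential $\psi$ with $0\leq\psi<90k2^kK$ such that the run of $\Psi$ on $\G_\psi$ from $\eta\sim\mu$ has length at least $2^k$ with probability at least $1-2^{-k}$.
\end{corollary}
\begin{proof}
Choose the coordinates of $\psi$ independently and uniformly in the given range.
For each fixed $\eta$, the potential $\psi+\eta$ satisfies (ii) with $18k\varepsilon=2^{-k}$.
Average over $\eta$, and then fix the best $\psi$.
\end{proof}

On this game, restarts do not help either: with probability at least $1/2$, each of the first $2^{k-1}$ samples from $\mu$ gives a run of length at least $2^k$.

\section{The hard games and their runs}\label{sec:games}

This section proves Theorem~\ref{thm:main}.
We first describe a clock that runs for a long time from one particular state.
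We then embed copies of it in a game, and show that the run puts one of them in that state.

\subsection{A binary clock}\label{sec:clock}

The clock consists of \emph{variables}, each of which owns at most two \emph{terms}.
A term is a minimum of expressions $v+\kappa$, where $v$ is a variable and $\kappa\in\frac12\Z$.
If each variable $v$ has a value $v(t)$ at time $t$, then each term $e$ has a value $e(t)$.
A term $e$ of $u$ is \emph{active} at time $t$ if $e(t)\geq u(t)$.
We want values that satisfy
\begin{equation}\label{eq:update}
u(t+1)=\max\bigl(\{u(t)\}\cup\{e(t+1): e\text{ is a term of $u$ active at time }t\}\bigr).
\end{equation}
This rule imitates PPI. Increases propagate instantly, but Max may only use edges that were already non-negative.

The variables of \emph{level} $i$ are $A_i,B_i$ for $1\leq i\leq k+1$, together with $p_i,q_i,p_i',q_i'$ for $2\leq i\leq k$.
At level $i$ we write $P=2^i$ and $s=3P/2-2$. The terms are as follows.
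\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
\text{owner}&\text{first term}&\text{second term}\\\hline
A_i\ (1\leq i\leq k)\ &\min(A_{i+1}+P,\ B_{i+1}+P)&\\
B_1&A_2+1&B_2+1\\
B_i\ (2\leq i\leq k)&p_i-s&p_i'-s\\
p_i&\min(B_1+1,\ A_{i+1}+s)&q_i\\
q_i&\min(A_1+1,\ A_{i+1}+s+\frac12)\ &\min(p_i+\frac12,\ B_{i+1}+2P-2)
\end{array}
\]
The terms of $p_i',q_i'$ are those of $p_i,q_i$, with $p_i,q_i$ replaced by $p_i',q_i'$ and with $A_{i+1}$ and $B_{i+1}$ exchanged.
The variables $A_{k+1}$ and $B_{k+1}$ own no terms.
The \emph{dependency graph} has an arc $u\to v$ of weight $\kappa$ for each expression $v+\kappa$ in a term of $u$.

The intended value $A_i(t)$ is the largest integer $\leq t$ congruent to $0$ modulo $2^i$, and $B_i(t)$ is the largest one congruent to $2^{i-1}$.
Thus $A_1$ and $B_1$ overtake each other at every step.
The \emph{gate} $p_i,q_i$ is a positive cycle. While its two variables follow $B_1$ and $A_1$, one of the two terms on the cycle is always inactive.
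When they reach the threshold set by $A_{i+1}$, both terms become active and the gate jumps.
The two gates of level $i$ take turns to make $B_i$ jump halfway between the jumps of level $i+1$.
Each level thus doubles the frequency of the one above, and level $1$ keeps all the gates waiting.

\begin{lemma}\label{lem:clock}
Let $T=2^k-1$.
\begin{enumerate}
\item[(a)] There are values $u(t)\in\frac12\Z\cap[-2^k,3\cdot2^k]$, for $0\leq t\leq T$, such that for each $t<T$ all variables satisfy~\eqref{eq:update} and some variable strictly increases.
\item[(b)] No simple cycle of the dependency graph has sum zero.
\end{enumerate}
\end{lemma}

The proof is a direct verification, given in Appendix~\ref{app:clock}.
For a variable $u$ and a term $e$ of $u$, we define the rescaled values
\[\hat u(t)=2R\,(u(t)-u(0)),\qquad \hat e(t)=2R\,(e(t)-u(0)).\]
All constants satisfy $|\kappa|\leq2^{k+1}$. Hence the rescaled values are multiples of $R$ of absolute value at most $12\cdot2^kR\leq K-2R$.
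By~\eqref{eq:update}, $\hat u$ is non-decreasing, and $\hat u(0)=0$.

\subsection{The game}

The game $\Hg$ consists of $2r$ identical \emph{blocks}.
The Max vertices of a block are the variables of the clock and three further vertices $c,d,z$.
Its Min vertices are the terms, a vertex $e_c$ with owner $c$, and a vertex $e_d$ with owner $d$.
The edges are the following.
\begin{itemize}
\item For each Min vertex $e$ with owner $u$, a \emph{link} $u\to e$ of weight $0$ and a \emph{return edge} $e\to u$ of weight $1$.
\item For each expression $v+\kappa$ in a term $e$ of $u$, an edge $e\to v$ of weight $2R(\kappa+v(0)-u(0))$. The minimum of $w(ev)+\hat v(t)$ over these edges is $\hat e(t)$.
\item For each term $e$, an edge $e\to c$ of weight $0$.
\item An edge $e_c\to d$ of weight $-R$ and an edge $e_d\to z$ of weight $0$.
\item \emph{Outer edges} from each Max vertex to every vertex of every other block. They have weight $1-R$ when they leave $z$, and $1-K$ otherwise.
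\end{itemize}
Outer edges lift a low block to a fixed distance below the highest potential in the game, while the edges to $c$ keep its clock from advancing.
A few iterations later, an increase travels from $z$ through $d$ to $c$ and releases the clock.
Return edges let Min undo any negative link at a net cost of $1$, which is too small for a cautious assigner to exploit.

\begin{lemma}\label{lem:game}
The game $\Hg$ is simple, has fewer than $34kr$ vertices and weights in $[-K,K]$, and satisfies $\En_\Hg=0$.
\end{lemma}
\begin{proof}
A block has $6k-2$ variables, $11k-8$ terms and $5$ other vertices, so it has fewer than $17k$ vertices.
The weights are bounded in the same way as the rescaled values.
All edges leaving Max vertices are non-positive, and each Min vertex has a non-positive edge, so $\En_\Hg=0$.

Return edges and outer edges have weight $1$ modulo $R$, and all other weights are multiples of $R$.
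Since $n<R$, a simple cycle that uses a return edge or an outer edge has nonzero sum.
Any other simple cycle avoids $c,e_c,d,e_d,z$, and its sum is $2R$ times that of a simple cycle of the dependency graph.
We conclude by Lemma~\ref{lem:clock}(b).
\end{proof}

\subsection{Resetting and releasing the clock}

Let $x_0$ be a potential on $\Hg$, and let $M=\max x_0$.
A block is \emph{low} if $x_0\leq M-2K$ on it.
The key statement involves no probability.

\begin{theorem}\label{thm:det}
Let $\Psi$ be greedy and $\delta$-cautious. Suppose that one of the following holds in some low block:
\begin{enumerate}
\item[(i)] $x_0(e_d)<x_0(d)-R$ and $x_0(e_d)\leq x_0(z)$;
\item[(ii)] $|x_0(e_d)-x_0(d)|>R$, and $\Psi$ is $N$-null.
\end{enumerate}
Then the run of $\Psi$ on $\Hg$ from $x_0$ has length at least $2^k$.
\end{theorem}

Fix such a block $Q$.
Lemma~\ref{lem:cert}(a), applied to $\Hg_{x_t}$ with $\phi=M-x_t$, shows by induction that $x_t\leq M$ for all $t$.
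Set
\[h=M+1-K,\qquad h^*=M+1-R=h+K-R.\]
A \emph{state} is a map $y\colon Q\to\Z$ such that $y(z)=h^*$, $h\leq y(u)\leq h^*$ for all Max vertices $u$, and $y(e)=\min_{ev}(w(ev)+y(v))$ for all Min vertices $e$.
The successors of a Min vertex are Max vertices of its own block, so a state is determined by its values on Max vertices, and is monotone in them.
The return edges give $y(e)\leq y(u)+1\leq M$ for every link $ue$.

\begin{lemma}[One iteration]\label{lem:step}
Let $x\leq M$ be a potential, let $y$ be a state with $x\leq y$ on $Q$, and let $x'=x+\Psi(\Hg_x)$.
\begin{enumerate}
\item[(a)] If every link $ue$ of $Q$ with $y(e)>y(u)$ has $w_x(ue)\leq-R$, then $x'\leq y$ on $Q$.
\item[(b)] Suppose that no Min vertex of $Q$ has a negative outgoing edge in $\Hg_x$, and that every Max vertex $u\in Q$ with $y(u)>x(u)$ has a link $ue$ with $w_x(ue)\geq0$ and $y(e)=y(u)$. Then $x'\geq y$ on $Q$.
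\end{enumerate}
\end{lemma}
\begin{proof}
(a) Extend $y$ by $M$ outside $Q$. By caution, it suffices to check the hypothesis of Lemma~\ref{lem:cert}(a) for $(\Hg_x)^\delta$ and $\phi=y-x$.
After reduction by $\phi$, an edge has weight $w_y-\delta|w_x|$ if it was multiplied by $1+\delta$, and $w_y$ otherwise.

An edge with $w\leq0$ that starts outside $Q$ has $w_y\leq0$, because $y\leq M$. This settles the vertices outside $Q$.
Each Min vertex of $Q$ has an edge with $w_y=0$.
Outer edges leaving $Q$ have $w_y\leq0$ by the choice of $h$ and $h^*$.
A link of $Q$ has $w_y\leq1$, and if $w_y>0$ then $w_x\leq-R$, so $w_y-\delta|w_x|\leq1-\delta R\leq0$.

(b) Apply Lemma~\ref{lem:cert}(b) to $\Hg_x$, with $\phi=y-x$ on $Q$ and $\phi=0$ elsewhere, and use greediness.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:det}]
We use the following states, where $1\leq j\leq T$.
The columns for Max vertices define them, and the other columns are the resulting values on Min vertices. In the last row we use $\hat e(j)\leq K-2R$.
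\[
\renewcommand{\arraystretch}{1.3}\setlength{\arraycolsep}{4pt}
\begin{array}{c|ccc|ccc}
&\text{variable }u&c&d&\text{term $e$ of $u$}&e_c&e_d\\\hline
\rho&h&h&h&h+\min(0,\hat e(0))&h-R&h+1\\
y_0&h&h&h^*&h+\min(0,\hat e(0))&h+1&h^*\\
y_j&h+\hat u(j)&h^*-R&h^*&h+\min(\hat u(j)+1,\hat e(j))&h^*-R&h^*
\end{array}
\]
On $Q$ we have $x_0\leq M-2K\leq\rho\leq y_0\leq y_1\leq\dots\leq y_T$.

\smallskip\noindent\emph{Reset.}
We first show that $x_1\leq\rho$ on $Q$.
The only link $ue$ with $\rho(e)>\rho(u)$ is $de_d$.
If $x_0(e_d)<x_0(d)-R$, then Lemma~\ref{lem:step}(a) applies.
Otherwise $x_0(e_d)>x_0(d)+R$, and we repeat the proof of that lemma with $y=\rho$, except that $y(e_d)=h$.
The link $de_d$ now has $w_y=0$. At $e_d$, Min uses the return edge, which has $w_y=1$ and $w_{x_0}\leq-R$, and hence reduced weight at most $1-\delta R\leq0$.

A vertex with $x_0=M$ lies outside $Q$, and every Max vertex of $Q$ has an outer edge to it.
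By~\eqref{eq:bellman},
\begin{equation}\label{eq:lift}
x_0(u)+\Enp_{\Hg_{x_0}}(u)\geq\rho(u)\qquad\text{for all Max vertices }u\in Q.
\end{equation}
So $x_1=\rho$ on the Max vertices of $Q$.
Note that whenever $x\leq\rho$ on $Q$ with equality on Max vertices, the edges leaving Min vertices of $Q$ have $w_x\geq w_\rho\geq0$.

If $e_d\notin N_{\Hg_{x_0}}$, which is always so in case (i), then \eqref{eq:bellman} and~\eqref{eq:lift} give $x_1(e_d)\geq\min(h+1,h^*)=h+1$.
Otherwise we are in case (ii), and $x_1(e_d)=x_0(e_d)\leq h-R$ because $\Psi$ is $N$-null.
Both parts of Lemma~\ref{lem:step} then apply to $x_1$ and $\rho$, giving $x_2=\rho$ on $Q$.
In either case there is $\tau\in\{1,2\}$ such that $x_\tau\leq\rho$ on $Q$, with equality on the Max vertices and on $e_d$.

\smallskip\noindent\emph{Release.}
Apply Lemma~\ref{lem:step} to $x=x_\tau$ and $y=y_0$.
The only link $ue$ with $y_0(e)>y_0(u)$ is $ce_c$, and $w_x(ce_c)\leq\rho(e_c)-h=-R$.
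The only Max vertex that has to increase is $d$. Its link has $w_x=1$, and $y_0(e_d)=y_0(d)$.
Hence $x_{\tau+1}=y_0$ on $Q$.

\smallskip\noindent\emph{Counting.}
Suppose that the current potential $x$ equals $y_j$ on $Q$, with $0\leq j<T$. We check both parts of Lemma~\ref{lem:step} for $y=y_{j+1}$.
Since $y_j$ is a state, no Min vertex of $Q$ has a negative edge.
We have $y(e_c)=y(c)$ and $y(e_d)=y(d)$. The vertices $d$ and $z$ do not increase, and $c$ increases only for $j=0$, when its link has $w_x=1$.

For a term $e$ of a variable $u$, the table gives
\[w_x(ue)=\min\bigl(\theta,\ \hat e(j)-\hat u(j)\bigr),\]
where $\theta=0$ if $j=0$ and $\theta=1$ otherwise.
If $e$ is inactive at time $j$, this is a negative multiple of $R$.
If $e$ is active, it is non-negative, and~\eqref{eq:update} gives $\hat e(j+1)\leq\hat u(j+1)$. Thus $y(e)=h+\hat e(j+1)\leq y(u)$.
If $y(u)>x(u)$, then~\eqref{eq:update} provides an active term for which this is an equality.
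So the next potential equals $y_{j+1}$ on $Q$.

It follows that $x_{\tau+1+j}=y_j$ on $Q$ for $0\leq j\leq T$.
These states are distinct by Lemma~\ref{lem:clock}(a), so the run has length at least $\tau+1+T\geq2^k$.
\end{proof}

\subsection{Random potentials}

\begin{proof}[of Theorem~\ref{thm:main}]
Group the blocks into $r$ pairs.
Let $\psi$ be $2K$ on the second block of each pair. On the first block let $\psi$ be $0$, except that $\psi(e_d)=-R-1$.
Take $\G=\Hg_\psi$. By Lemma~\ref{lem:game}, it is simple, with finite energy values and with the stated size and weights.
The run on $\G$ from $\eta$ has the same length as the run on $\Hg$ from $x_0=\psi+\eta$.

(i) Rank the vertices by their $\eta$-values, breaking ties uniformly at random. By exchangeability the ranking is uniform.
Call a pair \emph{good} if its highest-ranked vertex is in its second block and, in its first block, $e_d$ ranks below $d$ and $z$.
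The first block of a good pair is low and satisfies condition (i) of Theorem~\ref{thm:det}.
The pairs are good independently, each with probability $\frac12\cdot\frac13$.

(ii) The coordinates of $x_0$ satisfy the same hypothesis as those of $\eta$.
Fix a pair and condition on its second block.
If the maxima of $x_0$ on the two blocks differ by at most $2K$, then some vertex of the first block has its value in a fixed interval of length $4K$. This has probability at most $17k\varepsilon$.
In each of the two blocks, $|x_0(e_d)-x_0(d)|\leq R$ has probability at most $\varepsilon$.
If none of these three events occurs, the block with the smaller maximum is low and satisfies condition (ii) of Theorem~\ref{thm:det}.
Their union has probability at most $(17k+2)\varepsilon\leq18k\varepsilon$, independently for each pair.
\end{proof}

\section{Comparing potential assigners}\label{sec:compare}

\subsection{Smaller potentials can be exponentially faster}

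Caution cannot be weakened to soundness in Theorem~\ref{thm:main}, since the assigner $\G\mapsto\En_\G$ has runs of length at most $1$.
Less obviously, greediness cannot be weakened to completeness.

\begin{proposition}\label{prop:small}
There is a complete assigner $\Psi$ with $\Psi(\G)\leq\Enp_\G$ for all $\G$, whose runs on simple games with finite energy values all have length at most $n$.
\end{proposition}
\begin{proof}
Suppose that $\G$ is simple and that $\En_\G$ is finite and not identically zero; on other games, let $\Psi(\G)=\Enp_\G$.
Let $\lambda>\lambda'$ be the two largest elements of $\En_\G(V)\cup\{0\}$.
Define $\phi=\Psi(\G)$ to be $\lambda-\lambda'$ on the vertices of energy $\lambda$, and $0$ elsewhere.
At a vertex $u$ of energy $\lambda$, some outgoing edge (for Max) or every outgoing edge (for Min) satisfies
\[w(uv)\geq\lambda-\En_\G(v)\geq\phi(u)-\phi(v)\geq0.\]
So $\phi\leq\Enp_\G$ by Lemma~\ref{lem:cert}(b).
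It is proved in~\cite{CCO25} that $\En_{\G_\phi}=\En_\G-\phi$ whenever $0\leq\phi\leq\En_\G$.
Each iteration therefore reduces the number of distinct positive energy values by one.
\end{proof}

This assigner is $N$-null and $\delta$-cautious for every $\delta$.
It is of no algorithmic use, as it is defined from the solution. It does show that an upper bound on the size of the steps cannot by itself yield our lower bound.

\subsection{Monotone assigners}

Following~\cite{CCO25}, an assigner $\Psi$ is \emph{monotone} if $0\leq\phi\leq\phi'$ implies $\phi+\Psi(\G_\phi)\leq\phi'+\Psi(\G_{\phi'})$.
The \emph{dual} of a game is obtained by exchanging the players and negating the weights.
In a simple game, $V$ is partitioned into the set $V_+$ where $\Enp$ is positive and the set $V_-$ where it is positive in the dual.
The potential $\PsiGKK(\G)$ is $0$ on $V_-$. On $V_+$ it equals the least nonzero $\Enp$-value occurring in $\G$ or in its dual.

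\begin{theorem}\label{thm:monotone}
Let $\Psi$ be sound and monotone, with $\Psi\geq\PsiGKK$ on simple games.
Then $\Psi(\G)=\En_\G$ for every simple game $\G$ with finite energy values.
\end{theorem}
\begin{proof}
Let $f=\En_\G$, $Z=f^{-1}(0)$ and $\lambda=\max f$. We may assume $\lambda>0$.
Let $\phi$ be $\lambda$ on $Z$ and $f$ elsewhere, so that $0\leq\phi\leq\lambda$.

From a vertex outside $Z$, Max can force an edge with $w_f\geq0$. Such an edge has $w_\phi\geq0$, and $w_\phi\geq\lambda$ if it enters $Z$.
By Lemma~\ref{lem:cert}(b), applied to $\G_\phi$ and the potential $\lambda\mathbf 1_{V\setminus Z}$, we get $\Enp_{\G_\phi}\geq\lambda$ outside $Z$.
From a vertex of $Z$, Min can force an edge with $w_f\leq0$. Such an edge has $w_\phi\leq0$, and $w_\phi\leq-\lambda$ if it leaves $Z$.
In the same way, the $\Enp$-values of the dual of $\G_\phi$ are at least $\lambda$ on $Z$.

Thus $V_-=Z$ in $\G_\phi$, and $\PsiGKK(\G_\phi)\geq\lambda$ outside $Z$.
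The constant potential $\lambda$ leaves $\G$ unchanged, so monotonicity gives
\[\lambda+\Psi(\G)\ \geq\ \phi+\Psi(\G_\phi)\ \geq\ \phi+\PsiGKK(\G_\phi)\ \geq\ f+\lambda.\]
Soundness gives the reverse inequality.
\end{proof}

\begin{corollary}
The assigners of GKK, PPI and DPPI are not monotone.
\end{corollary}
\begin{proof}
On simple games, $\PsiGKK(\G)\leq\Enp_\G\leq\PsiDPPI(\G)\leq\En_\G$ by~\cite{CCO25}.
Theorem~\ref{thm:main}(i) with $\eta=0$ gives a simple game with finite energy values on which $\PsiDPPI(\G)\neq\En_\G$.
\end{proof}

\section{Conclusion and future work}

Random initial potentials, drawn from any of the distributions of Section~\ref{sec:main}, leave PPI and DPPI exponential in the worst case.
The construction leaves three cases open.

\paragraph{Alternating algorithms.}
Our reset relies on the highest potential staying in place. The dual steps of the alternating algorithms of~\cite{CCO25} may lower it, so our proof does not cover them.

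\begin{question}
Does alternating PPI need exponentially many iterations from a random initial potential?
\end{question}

\paragraph{Repeated perturbations.}
We add noise only at the start of a run. The clock depends on exact ties, which a small perturbation made after its release could destroy.

\begin{question}
Is PPI still exponential if noise of decreasing magnitude is added throughout the run?
\end{question}

\paragraph{Sparse games.}
The outer edges make our games dense. They ensure that a whole block is lifted in the very first iteration.

\begin{question}
Does a bound like Theorem~\ref{thm:main}(ii) hold for games of bounded out-degree?
\end{question}

\begin{thebibliography}{10}

\bibitem{BV01}
Beffara, E., Vorobyov, S.: Is randomized Gurvich--Karzanov--Khachiyan's algorithm for parity games polynomial? Technical report, Uppsala University (2001)

\bibitem{BDM24}
Benerecetti, M., Dell'Erba, D., Mogavero, F.: Solving mean-payoff games via quasi dominions. In: TACAS. LNCS, vol. 12079, pp. 289--306 (2020)

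\bibitem{BCDGR11}
Brim, L., Chaloupka, J., Doyen, L., Gentilini, R., Raskin, J.F.: Faster algorithms for mean-payoff games. Formal Methods Syst. Des. \textbf{38}(2), 97--118 (2011)

\bibitem{CCO25}
Cadilhac, M., Casares, A., Ohlmann, P.: Fast value iteration: A uniform approach to efficient algorithms for energy games. In: TACAS (2025). arXiv:2110.07346

\bibitem{Comin26}
Comin, C.: Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645 (2026)

\bibitem{Friedmann11}
Friedmann, O.: An exponential lower bound for the latest deterministic strategy iteration algorithms. Log. Methods Comput. Sci. \textbf{7}(3) (2011)

\bibitem{GKK88}
Gurvich, V.A., Karzanov, A.V., Khachiyan, L.G.: Cyclic games and an algorithm to find minimax cycle means in directed graphs. USSR Comput. Math. Math. Phys. \textbf{28}, 85--91 (1988)

\bibitem{Lebedev16}
Lebedev, V.N.: Exponential examples of solving parity games. Comput. Math. Math. Phys. \textbf{56}(4), 688--697 (2016)

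\bibitem{LS26}
Loff, B., Skomra, M.: Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149 (2026)

\bibitem{Schewe08}
Schewe, S.: An optimal strategy improvement algorithm for solving parity and payoff games. In: CSL. LNCS, vol. 5213, pp. 369--384 (2008)

\end{thebibliography}

\appendix

\section{Correctness of the clock}\label{app:clock}

\subsection{The values}

We prove Lemma~\ref{lem:clock}(a).
For all $t\in\Z$, let $A_i(t)$ and $B_i(t)$ have the intended values of Section~\ref{sec:clock}.
Then $a(t)=B_1(t)+1$ is the least even integer $\geq t$, and $b(t)=A_1(t)+1$ is the least odd integer $\geq t$.

For $2\leq i\leq k$, the number $s=3P/2-2$ is even and satisfies $P\leq s\leq2P-4$.
Dropping the index $i$, set
\[
(p(t),q(t))=\begin{cases}
(a(t),\,b(t))&\text{if }P-1\leq t<s,\\
(s,\,s+\frac12)&\text{if }t=s,\\
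(3P-2,\,3P-2)&\text{if }s<t\leq3P-2.
\end{cases}
\]
Extend this to $\Z$ by $p(t+2P)=p(t)+2P$ and $q(t+2P)=q(t)+2P$.
Finally, let $p'(t)=p(t-P)+P$ and $q'(t)=q(t-P)+P$.

The values of the gates lie in $[t,t+3P/2]$, so for $0\leq t\leq T$ all values are in the required range.
One of $A_1,B_1$ increases at every step.
The variables $A_{k+1}$ and $B_{k+1}$ are constant for $0\leq t\leq T$, as~\eqref{eq:update} requires.
For the other variables we check~\eqref{eq:update} at every $t\in\Z$.

\paragraph{The variables $A_i$.}
The values $A_{i+1}(t)$ and $B_{i+1}(t)$ are the two largest multiples of $P$ that are at most $t$.
So the only term of $A_i$ equals $A_i(t)$ at all times.

\paragraph{The variable $B_1$.}
If $t$ is even, then $B_1(t)=t-1$. Its terms have values $t+1$ and $t-1$, at both times $t$ and $t+1$, so~\eqref{eq:update} gives $t+1$.
If $t$ is odd, then $B_1(t)=t$ and the terms have values $t$ and $t-2$. Only the larger is active, and it is unchanged at time $t+1$, so~\eqref{eq:update} gives $t$.

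\paragraph{The gates.}
Let $\alpha$ be the first term of $p$, and let $\beta,\gamma$ be the terms of $q$.
For $0\leq t<2P$ we have $\alpha=\min(a,s)$ and $\beta=\min(b,s+\frac12)$.
Also $\gamma=\min(p+\frac12,X)$, where $X=P-2$ for $0\leq t<P$ and $X=3P-2$ for $P\leq t<3P$.
By periodicity it suffices to consider $P-2\leq t\leq3P-3$.
\begin{itemize}
\item \emph{$t=P-2$.} Here $p=q=P-2$, so $\alpha=P-2$ and $\beta=P-1$ are active.
At time $t+1$ we have $\alpha=P$, $q=\beta=P-1$ and $\gamma=P-2$. So~\eqref{eq:update} gives $(P,P-1)$.
\item \emph{$t$ odd and $P-1\leq t<s$.} Here $p=\alpha=t+1$ and $q=\beta=t$, so the term $q$ of $p$ is inactive.
At time $t+1$ we have $\alpha=t+1$ and $\beta=\min(t+2,s+\frac12)\geq t+\frac32\geq\gamma$.
So~\eqref{eq:update} gives $(t+1,t+2)$ if $t+1<s$, and $(s,s+\frac12)$ if $t+1=s$.
\item \emph{$t$ even and $P\leq t<s$.} Here $p=\alpha=t$ and $q=\beta=t+1$, so $\gamma\leq t+\frac12$ is inactive.
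At time $t+1$ we have $\alpha=t+2$ and $q=\beta=t+1$. So~\eqref{eq:update} gives $(t+2,t+1)$.
\item \emph{$t=s$.} The terms $q$ and $\gamma$ both equal $s+\frac12$, so both are active.
At time $t+1$ both equal $3P-2$, while $\alpha,\beta\leq s+\frac12$. So~\eqref{eq:update} gives $(3P-2,3P-2)$.
\item \emph{$s<t\leq3P-3$.} The terms $q$ and $\gamma$ equal $3P-2$ at times $t$ and $t+1$.
The term $\beta$ is inactive since $b(t)\leq3P-3$, and $\alpha(t+1)\leq a(t+1)\leq3P-2$. So~\eqref{eq:update} leaves both values unchanged.
\end{itemize}
In each case the result is $(p(t+1),q(t+1))$.
The shift that replaces each function $v(t)$ by $v(t-P)+P$ fixes $A_1$ and $B_1$, exchanges $A_{i+1}$ with $B_{i+1}$, and exchanges the two gates.
Hence~\eqref{eq:update} also holds for $p'$ and $q'$.

\paragraph{The variables $B_i$ for $2\leq i\leq k$.}
The same shift fixes $B_i$, so it suffices to consider $3P/2\leq t<5P/2$, where $B_i(t)=3P/2$.
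Since $s<3P/2$ and $5P/2\leq3P-2$, the term $p-s$ equals $3P/2$ at times $t$ and $t+1$.
If $t\leq5P/2-2=s+P$, then $p'(t)-s\leq P$, so the second term is inactive and~\eqref{eq:update} gives $3P/2$.
If $t=5P/2-1$, then $p'-s$ equals $5P/2$ at times $t$ and $t+1$, and~\eqref{eq:update} gives $5P/2$.
In both cases this is $B_i(t+1)$.\hfill$\qed$

\subsection{The cycles}

We prove Lemma~\ref{lem:clock}(b).
The only arcs that go down in level lead from a gate to $A_1$ or $B_1$.
A simple cycle avoiding these two variables thus stays within one level. It is then the cycle of a gate, which has sum $\frac12$.

No other simple cycle uses the arc $q_i\to p_i$, because $q_i$ can only be entered from $p_i$. The same holds for $q_i'\to p_i'$.
Cut such a cycle at its visits to $\{A_1,B_1\}$.
Each piece climbs to some $B_i$ with $2\leq i\leq k$, enters a gate of level $i$, and returns to level $1$.
Passing from $\{A_j,B_j\}$ to $\{A_{j+1},B_{j+1}\}$ costs $2^j$ from $A_j$, costs $1$ from $B_1$, and costs $0$, $\frac12$ or $2^{j-1}$ from $B_j$ with $j\geq2$.
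The final passage from $B_i$ to level $1$ costs $1-s=3-3\cdot2^{i-1}$.
So each piece has sum at most
\[(2^i-2)+3-3\cdot2^{i-1}=1-2^{i-1}<0,\]
and the cycle is negative.\hfill$\qed$

\section{DPPI is cautious}\label{app:dppi}

We complete the proof of Lemma~\ref{lem:dppi}, first recalling how $\PsiDPPI(\G)$ is computed in~\cite{CCO25}.
Start with $F=V\setminus N_\G$ and $\phi=0$.
For $u\in F$, each edge $uv$ with $w(uv)+\phi(v)\geq0$ contributes $\infty$ if $v\in F$, and $w(uv)+\phi(v)$ otherwise.
The \emph{escape value} of $u$ is the least contribution if $u$ belongs to Min, and the largest if $u$ belongs to Max.
Let $m\geq0$ be the least escape value in $F$.
While $m$ is finite, choose a Min vertex of escape value $m$ if there is one, and otherwise a Max vertex of largest finite escape value. Set its $\phi$-value to its escape value and remove it from $F$.
At the end, $\phi$ is set to $\infty$ on $F$.

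The result vanishes on $N_\G$. It is proved in~\cite{CCO25} that on a simple game it lies between $\Enp_\G$ and $\En_\G$, however ties are broken.
It remains to prove caution.

The number $m$ never decreases.
Indeed, a removed vertex $v$ receives $\phi(v)\geq m$. The escape value of another vertex $u$ can only decrease through an edge with $w(uv)\geq0$, whose contribution drops from $\infty$ to $w(uv)+\phi(v)\geq m$.
It follows that at all times, every Min vertex $v\notin F$ has $\phi(v)\leq m$.

Now consider a negative edge $uv$ with a Min endpoint.
If $u$ belongs to Min, then $u\in N_\G$ and the edge is never examined.
Otherwise $u$ belongs to Max and $v$ to Min. The edge can then contribute only when $v\notin F$, and its contribution $w(uv)+\phi(v)<m$ is less than the escape value of $u$.
So lowering the weights of such edges changes neither $N_\G$ nor any escape value.
Every execution on $\G$ is therefore also an execution on $\G^{\delta'}$, for every $\delta'>0$.

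Since $\G$ is simple, $\G^{\delta'}$ is simple for all but finitely many $\delta'$.
Choosing such an integer $\delta'\geq\delta$, we obtain $\PsiDPPI(\G)\leq\En_{\G^{\delta'}}\leq\En_{\G^\delta}$.\hfill$\qed$

\end{document}
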